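\documentclass[a4paper]{article}

\usepackage{a4wide}
\usepackage[UKenglish]{babel}
\usepackage{amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}\newtheorem{remark}[theorem]{Remark}

\DeclarePairedDelimiter\abs{\lvert}{\rvert}
\DeclarePairedDelimiter\ave{\langle}{\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Dt}{\mathrm{D}_t}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Var}{\operatorname{Var}}

\allowdisplaybreaks

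\begin{document}
\title{Uncertainty damping beyond shocks in kinetic traffic models \\ with look-ahead driver-assist controls}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tosin and Zanella showed that a driver-assist control with effective penetration rate $p^\ast$ narrows the fundamental diagram of a space homogeneous kinetic traffic model with uncertain interactions. We study the density waves of their Fokker-Planck model along a road, when drivers and controls react to an exponential average of the density over $L$ relaxation lengths ahead. The initial density ranges in a compact subinterval of $(0,1)$, where the recommended speed is smooth with negative slope. This speed stays away from $0$ and $1$, and $p^\ast$ is large compared with $1$ and with the noise intensity. We prove that, if $Lp^\ast$ exceeds a constant, then the cumulative vehicle count converges in the hydrodynamic limit to that of the entropy solution of the Lighthill-Whitham-Richards equation. The convergence holds for all times, at fixed microscopic parameters, with an explicit rate uniform in the uncertain parameter. The variance of the limit count at time $t$ is at most $(t/p^\ast)^2$, and a bound of the same order in $p^\ast$ holds for arbitrary bounded interactions. If instead $Lp^\ast$ is below a second constant, the convergence fails for a congested Riemann datum.
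\end{abstract}

\section{Introduction}
One of the benefits expected from driver-assist technologies is that traffic becomes easier to forecast, although the behaviour of human drivers is known only roughly. Tosin and Zanella~\cite{TZ} gave this expectation a mathematical form. In their kinetic model, the interactions among the vehicles depend on an uncertain parameter $z$. The equilibrium speed $V_\infty(\rho;z)$ at density $\rho$ is therefore random, and the fundamental diagram is scattered. A control steering the speed towards a recommended value $v_d(\rho)$ reduces the variance of $V_\infty$ to $O((p^\ast)^{-2})$, where the \textit{effective penetration rate} $p^\ast$ is the probability that an interaction is controlled divided by the penalisation of the control.

That result concerns uniform traffic at equilibrium, whereas what has to be forecast on a road is the motion of queues and shock waves. The passage to macroscopic models with uncertainty and control is indeed the direction indicated at the end of~\cite{TZ}. The natural candidate is the Lighthill-Whitham-Richards (LWR) equation
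\begin{equation}
	\partial_t\rho+\partial_x\bigl(\rho V_\infty(\rho;z)\bigr)=0.
	\label{eq:LWR}
\end{equation}
Equations of this type have been obtained from kinetic traffic models by formal closures, see~\cite{TZ19} for controlled interactions,~\cite{CT} for non-local ones and~\cite{HI} for models with uncertainty. Their validity cannot be taken for granted. In a local kinetic model with non-negative speeds information travels only forward~\cite{KW}, and the Chapman-Enskog diffusion of BGK traffic models is negative in congested flow~\cite{HPRV}. A narrow fundamental diagram might therefore say little about the actual waves.

The closest rigorous results rely on structures which are absent here. Kinetic approximations of scalar conservation laws such as~\cite{PT} are order-preserving. So is, after a change of variables, the second order car-following model homogenised by Forcadel and Salazar~\cite{FS}. For first order look-ahead models the local limit was established in~\cite{BS} in a specific setting and, recently, for general monotone kernels by Keimer and Pflug~\cite{KP}, who apply viscosity solution arguments to the primitive of the density. In those models vehicles have no inertia, no random fluctuations and do not overtake. For a kinetic traffic model of Paveri-Fontana type, Choi and Yun~\cite{CY} proved convergence to the pressureless Euler system, for well-prepared data and as long as the limit is smooth. We are not aware of a previous derivation of the entropy solutions of~\eqref{eq:LWR} from a Fokker-Planck traffic model.

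In this work, we place the Fokker-Planck model of~\cite{TZ} on a road. Drivers and controls perceive an exponential average of the density ahead, over a distance of $L$ relaxation lengths. We assume that the initial density ranges in a compact interval $K\subset(0,1)$, and that $v_d$ is non-increasing, stays away from $0$ and $1$ and is smooth with negative slope on $K$. Denoting by $\epsilon$ the Knudsen number and by $\lambda$ the noise intensity, we obtain three results.
\begin{enumerate}
\item If $p^\ast\geq C(1+\lambda)$ and $Lp^\ast\geq C$, then the cumulative vehicle count of every bounded weak solution converges to that of the entropy solution of~\eqref{eq:LWR}. On every bounded time interval, the error is $O((\epsilon\abs{\log\epsilon})^{1/3})$, uniformly in $z>0$ (Theorem~\ref{theo:limit}). The parameters $L$, $p^\ast$, $\lambda$ stay fixed as $\epsilon\to 0^+$. The data need not be small, regular or close to equilibrium, and the flux need not be concave. The limit count has variance at most $(t/p^\ast)^2$ (Corollary~\ref{cor:variance}).
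\item If $p^\ast\geq C(1+\lambda)$ but $Lp^\ast\leq c$, and $K$ meets the congested regime, then the convergence fails for a Riemann datum (Theorem~\ref{theo:failure}). Thus, for short look-ahead distances, the validity of~\eqref{eq:LWR} has a threshold $p^\ast\asymp 1/L$, which we locate up to constants.
\item If $Lp^\ast\geq C$ and the interactions are arbitrary but bounded, possibly local or of Boltzmann type, then solutions with bounded density have a count whose variance is $O((t/p^\ast)^2)$ in the limit, for fixed $L$ (Theorem~\ref{theo:damping}). This extends~\cite[Theorem 3.1]{TZ} from uniform equilibria to waves with shocks.
\end{enumerate}

As for the method, the difficulty is that we have neither a comparison principle nor a bound on the density uniform in $\epsilon$. We observe that a viscosity solution can be identified by comparing the count with \textit{uniform flows} only. We then obtain this comparison from an energy estimate, with an exponential weight suggested by the Cole-Hopf transformation~\cite{Hopf}. The look-ahead produces a dissipation, which we compute from the differential identity for exponential kernels used in~\cite{BS}. Inertia and overtaking produce a quadratic term akin to Bony's functional~\cite{Bony}. Its unfavourable part is absorbed by the dissipation of the relative entropy, while its favourable part controls large densities.

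The remaining sections are arranged in this way. In Section~\ref{sect:model}, we present the model and construct weak solutions. In Section~\ref{sect:damping}, we develop the comparison with uniform flows and deduce the damping estimate for bounded interactions. In Section~\ref{sect:limit}, we prove the hydrodynamic limit and its failure below the threshold. Section~\ref{sect:conclusions} collects some final comments.

\section{Controlled kinetic dynamics along a road}
\label{sect:model}
\subsection{Description of the model with look-ahead}
Let $f=f(t,x,v;z)\geq 0$ be the distribution of the vehicles with position $x\in\R$ and speed $v\in[0,1]$. Density, flux, mean speed and speed variance are
$$ \rho:=\int_0^1f\,dv, \qquad j=\rho V:=\int_0^1vf\,dv, \qquad \rho T:=\int_0^1(v-V)^2f\,dv, $$
with $V=T=0$ where $\rho=0$. The \textit{perceived density} is
$$ R(t,x):=\frac{1}{\ell}\int_0^{+\infty}e^{-y/\ell}\rho(t,x+y)\,dy, \qquad \ell:=L\epsilon, $$
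and $f$ solves
\begin{equation}
	\epsilon(\partial_tf+v\partial_xf)=\frac{\lambda}{2}\partial_v^2(D^2f)
		-\partial_v\Bigl[\Bigl(P\bigl(1+(1-P)V\bigr)+p^\ast v_d(R)-(1+p^\ast)v\Bigr)f\Bigr].
	\label{eq:FP}
\end{equation}
Here $\lambda>0$, $D^2=v(1-v)$ and $P=P(R;z):=(1-R)_+^z$ is the probability of acceleration, with uncertain exponent $z>0$. For solutions independent of $x$, this is precisely the controlled Fokker-Planck equation of~\cite{TZ}. As there, the interaction frequency of a vehicle does not depend on the density. The equilibrium of density $\rho$ is $\rho$ times the beta density with parameters $\beta V_\infty$, $\beta(1-V_\infty)$, where
$$ \beta:=\frac{2(1+p^\ast)}{\lambda}, \qquad
	V_\infty(\rho;z):=\frac{P(\rho;z)+p^\ast v_d(\rho)}{P(\rho;z)+(1-P(\rho;z))^2+p^\ast}. $$

The following assumptions are in force throughout the paper.
\begin{enumerate}
\item[(A1)] The initial density $\rho_0$ is measurable, independent of $z$, with values in a compact interval $K\subset(0,1)$.
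\item[(A2)] The function $v_d:[0,+\infty)\to(0,1)$ is Lipschitz continuous, non-increasing and constant on $[1,+\infty)$. It is of class $C^2$ near $K$, with $v_d'<0$ on $K$.
\end{enumerate}
An example is $v_d(\rho)=1-\rho$, truncated to constant values outside a neighbourhood of $K$. We fix $a>0$ such that $2a\leq v_d\leq 1-2a$. Unless otherwise stated, the positive constants $c$, $C$ and those implied by $\lesssim$ depend only on $K$ and $v_d$.

Theorems will be stated in the variables of~\eqref{eq:FP}. Everything else is written in the variables $t/\ell$, $x/\ell$, so that $\ell=1$ and~\eqref{eq:FP} becomes
\begin{equation}
	\tau(\partial_tf+v\partial_xf)=\frac{1}{\beta}\partial_v^2(D^2f)-\partial_v\bigl((U-v)f\bigr),
	\label{eq:FP.scaled}
\end{equation}
with
$$ \tau:=\frac{1}{L(1+p^\ast)}, \qquad U:=\frac{P(1+(1-P)V)+p^\ast v_d(R)}{1+p^\ast}. $$
When dealing with this equation we always take $p^\ast\geq\max\{1,\lambda/a\}$, which gives
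\begin{equation}
	a\leq U\leq 1-a, \qquad \beta\geq 2/a.
	\label{eq:Feller}
\end{equation}

\subsection{Weak solutions}
By a \textit{weak solution} with datum $f_0$ we mean a function $f\geq 0$, bounded on $[0,t]\times\R\times[0,1]$ for each $t$, such that for all $\varphi\in C^2([0,1])$
\begin{equation}
	\tau\left(\partial_t\int_0^1\varphi f\,dv+\partial_x\int_0^1v\varphi f\,dv\right)
		=\int_0^1\left(\frac{1}{\beta}D^2\varphi''+(U-v)\varphi'\right)f\,dv
	\label{eq:weak}
\end{equation}
in the sense of distributions, with initial value $\int_0^1\varphi f_0\,dv$. Our results apply to every weak solution and do not involve the size of $\sup f$. Uniqueness is not needed. When we take variances, solutions are understood to be chosen measurably in $z$.

\begin{proposition}
If $p^\ast\geq\max\{1,\lambda/a\}$, there exists a weak solution for every bounded $f_0\geq 0$.
\end{proposition}
\begin{proof}
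Let $v_i=i/m$, $i=0,\dots,m$, and consider
$$ \tau(\partial_t+v_i\partial_x)f_i=b_{i-1}f_{i-1}+d_{i+1}f_{i+1}-(b_i+d_i)f_i, $$
$$ b_i:=\frac{m^2}{\beta}D^2(v_i)+mU(1-v_i), \qquad d_i:=\frac{m^2}{\beta}D^2(v_i)+m(1-U)v_i, $$
with $f_{-1}=f_{m+1}=0$. Here $f_i$ is the value of a function $f^m$ on the cell $[\frac{i}{m+1},\frac{i+1}{m+1})$, and is initially the cell average of $f_0$. We compute $U$ from $f^m$, replacing $P$ by Lipschitz approximations with values in $[0,1]$ converging uniformly. The source is locally Lipschitz in $L^\infty$ on non-negative functions, so a local solution exists by a fixed point along the characteristics. The off-diagonal coefficients are non-negative. The coefficients of the $i$th equation add up to $1-2/\beta$ if $0<i<m$, and to at most $1$ if $i=0,m$, by~\eqref{eq:Feller}. Hence $0\leq f^m\leq e^{t/\tau}\sup f_0$ and the solution is global.

Tested against $\varphi\in C^2([0,1])$, the source is bounded by a multiple of $\lVert\varphi\rVert_{C^2}$, and it differs from the right-hand side of~\eqref{eq:weak} by $o(1)$ as $m\to\infty$. Since $\abs{v-v_i}\leq 1/m$ on the $i$th cell, $(\partial_t+v\partial_x)f^m$ is precompact in $H^{-1}_{\mathrm{loc}}(H^{-4}_v)$. For a locally bounded sequence, this makes the speed averages precompact in $L^2_{\mathrm{loc}}$ by the averaging lemma~\cite{PS}. Along a subsequence, $f^m$ converges weakly-$\ast$ and $\rho^m$, $j^m$, $R^m$ converge a.e. Then $U^m$ converges a.e. on $\{\rho>0\}$, while $f^m\to 0$ in $L^1_{\mathrm{loc}}$ on $\{\rho=0\}$. Thus the limit satisfies~\eqref{eq:weak}.
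\end{proof}

\subsection{Vehicle counts and macroscopic description}
Following Newell~\cite{Newell}, we describe the waves by the \textit{cumulative count} $N$, defined by
$$ \partial_xN=\rho, \qquad \partial_tN=-j, \qquad N(0,x)=N_0(x):=\int_0^x\rho_0(y)\,dy. $$
The difference $N_0(x)-N(t,x)$ is the mass of vehicles recorded by a detector in $x$ up to time $t$. Since $0\leq j\leq\rho$, we have
\begin{equation}
	N_0(x)-t\leq N_0(x-t)\leq N(t,x)\leq N_0(x).
	\label{eq:crude}
\end{equation}

For a flux $F\in C^1(K)$ with $0\leq F(\rho)\leq\rho$, let $\cN_F$ be the viscosity solution of
$$ \partial_t\cN+F(\partial_x\cN)=0, \qquad \cN(0,\cdot)=N_0. $$
It obeys the comparison principle, whence $\partial_x\cN_F\in K$ and $-1\leq\partial_t\cN_F\leq 0$. Moreover, $\partial_x\cN_F$ is the entropy solution of $\partial_t\rho+\partial_xF(\rho)=0$ with datum $\rho_0$, see e.g.~\cite[Theorems 3.2, 3.3]{KP}. We write $\cN_z$, $\cN_d$ for the solutions with fluxes
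$$ F_z(\rho):=\rho V_\infty(\rho;z), \qquad F_d(\rho):=\rho v_d(\rho). $$
The first two $\rho$-derivatives of $(1-\rho)^z$ are bounded near $K$ uniformly in $z>0$. Therefore
\begin{equation}
	\abs{F_z-F_d}\leq\frac{1}{p^\ast}\ \text{ on } K, \qquad \lVert F_z-F_d\rVert_{C^2(K)}\lesssim\frac{1}{p^\ast}.
	\label{eq:fluxes}
\end{equation}
Errors will be measured by
$$ \cR_\ell(t):=\ell^{1/3}(t+\ell)^{2/3}\log^{1/3}(2+t/\ell)=\ell\,\cR_1(t/\ell). $$

\section{Uncertainty damping for arbitrary bounded interactions}
\label{sect:damping}
In this section we do not use the Fokker-Planck structure. We only assume that $f\geq 0$, that $\rho$ is bounded on bounded time intervals and that $\partial_t\rho+\partial_xj=0$ with datum $\rho_0$.

\subsection{Comparison with uniform flows}
Given a uniform flow with density $\bar\rho\in K$ and speed $\bar V\in[0,1]$, and a number $\alpha=\pm\alpha_0$ with $\alpha_0\geq 1$, we set
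$$ n:=N-\bar\rho(x-\bar Vt)+\text{const}, \qquad Y:=e^{\alpha n}. $$
Notice that $\partial_xn=\rho-\bar\rho\geq-1$. We localise to a backward cone of slope $\Lambda$ by means of
$$ \phi(t,x):=\exp\Bigl(-(\alpha_0+1)\bigl(\abs{x-x_0}-1-\Lambda(t_1-t)\bigr)_+\Bigr), \qquad t\leq t_1. $$
By~\eqref{eq:crude}, $\phi Y$ decays exponentially in $x$, which justifies the integrations below. The next lemma adapts the convolution argument used in the error analysis of monotone schemes, cf.~\cite{CL}.

\begin{lemma}
\label{lem:planes}
Let $F$ be as above, $\varpi\geq 0$ and $\alpha_0,\Lambda\lesssim 1$. Assume that
\begin{equation}
	\int_\R(\phi Y)(t_1,x)\,dx\lesssim e^{\varpi(t_1-t_0)}\int_\R(\phi Y)(t_0,x)\,dx
	\label{eq:key}
\end{equation}
for all $\bar\rho\in K$ with $\bar V=F(\bar\rho)/\bar\rho$, both signs of $\alpha$, all $x_0\in\R$ and all $0<t_0<t_1$. Then
$$ \abs{N(t,x)-\cN_F(t,x)}\lesssim\varpi t+\cR_1(t). $$
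\end{lemma}
\begin{proof}
We bound $N$ from above, using $\alpha=\alpha_0$. The bound from below is symmetric, with a sup-convolution and $\alpha=-\alpha_0$. For $2\leq h\leq\sigma$ let
$$ W(t,x):=\min_{t'\geq 0,\ x'\in\R}\left\{\cN_F(t',x')+\frac{(t-t')^2+(x-x')^2}{2\sigma}\right\},
	\qquad \Delta(t):=\sup_{x}\,(N-W)(t,x). $$
As $\cN_F$ is $1$-Lipschitz in each variable, $\cN_F-\sigma\leq W\leq\cN_F$ and minimisers satisfy $\abs{t-t'}\leq\sigma$. Moreover $\partial_xW\in K$, and $\Delta(t)\leq 2\sigma$ for $t\leq\sigma$ by~\eqref{eq:crude}.

Fix $t_1>\sigma$, $x_0\in\R$ and a minimiser $(t',x')$ for $W(t_1,x_0)$. Then $t'>0$ and $(t_1-t',x_0-x')/\sigma$ is a subgradient of $\cN_F$ at $(t',x')$. Hence $\bar\rho:=(x_0-x')/\sigma\in K$ and $(t_1-t')/\sigma+F(\bar\rho)\geq 0$. Using $(t',x')$ as a competitor at time $t_0:=t_1-h$, we find
$$ W(t_0,x)-W(t_1,x_0)-\bar\rho(x-x_0)-hF(\bar\rho)\leq\frac{h^2+(x-x_0)^2}{2\sigma}. $$
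The left-hand side is $1$-Lipschitz in $x$. Consequently, $n:=N-W(t_1,x_0)-\bar\rho(x-x_0)+F(\bar\rho)(t-t_1)$ satisfies
$$ n(t_0,x)\leq\Delta(t_0)+Ch^2/\sigma+\bigl(\abs{x-x_0}-1-\Lambda h\bigr)_+. $$
The integral on the right of~\eqref{eq:key} is thus at most $(2\Lambda h+4)e^{\alpha_0(\Delta(t_0)+Ch^2/\sigma)}$. The one on the left is at least $e^{\alpha_0(n(t_1,x_0)-1)}$, because $\partial_xn\geq-1$ and $\phi(t_1,\cdot)=1$ on $[x_0-1,x_0+1]$. Since $x_0$ is arbitrary,
$$ \Delta(t_1)\leq\Delta(t_1-h)+Ch^2/\sigma+C\log h+\varpi h. $$
By iteration, $(N-\cN_F)(t,x)\leq\Delta(t)\lesssim\sigma+t(h/\sigma+h^{-1}\log h+\varpi)$. We conclude by choosing $h^3=(8+t)\log^2(8+t)$ and $\sigma^3=(8+t)^2\log(8+t)$.
\end{proof}

\subsection{Dissipation produced by the look-ahead}
Let us introduce
$$ r:=R-\bar\rho\geq-1, \qquad \hat r:=\min\{\abs{r},1\}, \qquad Z:=e^{\alpha(n+r)}, \qquad \cD:=\hat r\abs{r}Z+\hat r^2Y. $$
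With $J(t,x):=\int_0^{+\infty}e^{-y}j(t,x+y)\,dy\in[0,R]$, the exponential kernel gives
\begin{equation}
	\partial_xr=R-\rho, \qquad \partial_tr=j-J, \qquad \partial_xZ=\alpha rZ, \qquad \partial_tZ=\alpha(\bar\rho\bar V-J)Z.
	\label{eq:kernel}
\end{equation}
We consider Lipschitz functions $g$ on $[-\bar\rho,+\infty)$, constant on $[1,+\infty)$, such that for some $k$
\begin{equation}
	\abs{g'}\lesssim 1, \qquad -\sgn(r)g(r)\gtrsim\hat r, \qquad \abs{g(r)+kr}\lesssim\hat r\abs{r}.
	\label{eq:g}
\end{equation}
These conditions force $1\lesssim k\lesssim 1$. By (A2), they hold for $g_d(r):=v_d(\bar\rho+r)-v_d(\bar\rho)$, uniformly in $\bar\rho\in K$.

\begin{lemma}
\label{lem:lookahead}
There exists $\alpha_0\geq 1$, depending only on $K$ and on the constants in~\eqref{eq:g}, such that for $\alpha=\pm\alpha_0$
$$ \alpha Y\rho g(r)\geq c\,(\cD+Y\rho\hat r^2)-\partial_x\cG, $$
where $\cG$ is locally Lipschitz and $\abs{\cG}\lesssim Y+Z$.
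\end{lemma}
\begin{proof}
For $c_0$ small, $\gamma(r):=g(r)-c_0\sgn(\alpha)\hat r^2$ satisfies~\eqref{eq:g} with constants independent of $\alpha$. It suffices to show $\alpha Y\rho\gamma\geq c\cD-\partial_x\cG$. Let $G(r):=\int_0^re^{-\alpha y}\gamma(y)\,dy$, so that $\alpha G=-e^{-\alpha r}\gamma+\int_0^re^{-\alpha y}\gamma'\,dy$. Computing $\partial_x(ZG)$ from~\eqref{eq:kernel}, we obtain the identity
$$ \alpha Y\rho\gamma(r)=\alpha ZA(r)-\partial_x\cG, \qquad \cG:=Z\bigl(\alpha G(r)+\bar\rho k\bigr), $$
where
$$ A(r):=\bar\rho\bigl(e^{-\alpha r}\gamma(r)+kr\bigr)+r\int_0^re^{-\alpha y}\gamma'(y)\,dy. $$
Since $\gamma$ is bounded, $\abs{\cG}\lesssim Y+Z$. Put $\Gamma:=\abs{e^{-\alpha r}-1}$.

If $\alpha r>0$, we write $e^{-\alpha r}\gamma+kr=kr\Gamma+e^{-\alpha r}(\gamma+kr)$. As $\abs{r}e^{-\alpha r}\leq\Gamma/\alpha_0$, the last term is $O(\abs{r}\Gamma/\alpha_0)$, and so is the integral term of $A$. For $\alpha_0$ large we get
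$$ \sgn(\alpha)A\gtrsim\abs{r}\Gamma\gtrsim\hat r\abs{r}\gtrsim\hat r\abs{r}+\hat r^2e^{-\alpha r}. $$

If $\alpha r<0$, we write $e^{-\alpha r}\gamma+kr=\gamma\Gamma+(\gamma+kr)$. Now $\sgn(\alpha)\gamma\gtrsim\hat r$ and $\abs{\gamma+kr}\lesssim\hat r\Gamma/\alpha_0$. Since $\gamma'=0$ on $(1,+\infty)$, the integral term is at most $C\abs{r}(e^{\alpha_0\hat r}-1)/\alpha_0\leq C\hat r\Gamma/\alpha_0$, by convexity of the exponential. For $\alpha_0$ large we get
$$ \sgn(\alpha)A\gtrsim\hat r\Gamma\gtrsim\hat r\abs{r}+\hat r^2e^{-\alpha r}. $$
In both cases $\alpha ZA\gtrsim\cD$.
\end{proof}

From now on $\alpha_0$ is fixed, and constants may depend on it. Next we take inertia into account. Given a reference variance $\bar T\in[0,1]$, let $\Dt:=\partial_t+\bar V\partial_x$ and
$$ q:=\rho(V-\bar V)=-\Dt n, \qquad \Pi:=\int_0^1(v-\bar V)^2f\,dv-\bar\rho\bar T. $$
By mass conservation, $\partial_tj+\partial_x\int_0^1v^2f\,dv=\Dt q+\partial_x\Pi$. Moreover, expanding the squares we check that
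\begin{equation}
	(\rho-\bar\rho)\Pi-q^2=S-\bar\rho\rho\,\delta^2,
	\label{eq:Bony}
\end{equation}
where
$$ S:=\bigl(\rho\sqrt{T}-\bar\rho\sqrt{\bar T}\bigr)^2, \qquad \delta^2:=(V-\bar V)^2+\bigl(\sqrt{T}-\sqrt{\bar T}\bigr)^2\leq 2. $$

\begin{lemma}
\label{lem:virial}
Assume that
\begin{equation}
	\tilde\tau(\Dt q+\partial_x\Pi)=\rho g(r)-q+\rho\,\Xi,
	\label{eq:momentum}
\end{equation}
with $g$ as in~\eqref{eq:g}, $\Xi$ bounded and $0<\tilde\tau\leq 1/(4\alpha_0)$. Then $\cE_0:=Y\bigl(1+\frac{1}{2}(\rho-\bar\rho)-\alpha\tilde\tau q\bigr)$ satisfies $\frac{1}{4}Y(1+\rho)\leq\cE_0\leq Y(1+\rho)$ and
\begin{equation}
	\partial_t\cE_0+\partial_x\cF_0+c\,(\cD+Y\rho\hat r^2)+\tilde\tau YS\leq CY\rho\bigl(\tilde\tau\delta^2+\abs{\Xi}\bigr),
	\label{eq:virial}
\end{equation}
for a flux such that $\abs{\cF_0}\lesssim\cE_0+Z$.
\end{lemma}
\begin{proof}
The bounds on $\cE_0$ follow from $\abs{q}\leq\rho$. The function $Y$ is locally Lipschitz, with $\Dt Y=-\alpha Yq$ and $\partial_xY=\alpha Y(\rho-\bar\rho)$. Hence $\Dt(Y(\rho-\bar\rho))+\partial_x(Yq)=0$, and~\eqref{eq:momentum} yields
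$$ \Dt(Y-\alpha\tilde\tau Yq)-\alpha\tilde\tau\partial_x(Y\Pi)=-\alpha^2\tilde\tau Y\bigl((\rho-\bar\rho)\Pi-q^2\bigr)-\alpha Y\rho\bigl(g(r)+\Xi\bigr). $$
We apply~\eqref{eq:Bony} and Lemma~\ref{lem:lookahead}, and we set $\cF_0:=\bar V\cE_0+\frac{1}{2}Yq-\alpha\tilde\tau Y\Pi-\cG$.
\end{proof}

Two remarks allow us to integrate such inequalities against $\phi$. First, $Y\rho=\bar\rho Y+\partial_xY/\alpha$, so that
\begin{equation}
	\int_\R\phi Y(1+\rho)\,dx\lesssim\int_\R\phi Y\,dx.
	\label{eq:Yrho}
\end{equation}
Second, $\partial_t\phi=-\Lambda\abs{\partial_x\phi}$, $\abs{\partial_x\phi}\lesssim\phi$ and $Z\leq\cD/B+e^{\alpha_0B}Y$ for every $B\geq 1$. Thus, whenever $Y\lesssim\cE$ and $\abs{\cF}\lesssim\cE+Z$, we may choose first $B$ and then $\Lambda$ in such a way that
\begin{equation}
	\cE\partial_t\phi+\cF\partial_x\phi\leq\frac{c}{2}\phi\cD,
	\label{eq:cone}
\end{equation}
for any prescribed $c>0$.

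\subsection{Damping estimate}
We can now bound the uncertainty of the waves by using only the balances of mass and momentum.

\begin{theorem}
\label{theo:damping}
Assume (A1), (A2). Let $f\geq 0$ have a density which is bounded on bounded time intervals and satisfy
\begin{equation}
	\partial_t\rho+\partial_xj=0, \qquad
	\epsilon\left(\partial_tj+\partial_x\int_0^1v^2f\,dv\right)=\rho I+p^\ast\bigl(\rho v_d(R)-j\bigr),
	\label{eq:moments}
\end{equation}
where $I=I(t,x;z)$ is any measurable function with $\abs{I}\leq I_{\max}$. There exists $C=C(K,v_d)$ such that, if $Lp^\ast\geq C$, then for all $t\geq 0$ and $x\in\R$
$$ \abs{N(t,x;z)-\cN_d(t,x)}\leq C\left(\frac{I_{\max}+1/L}{p^\ast}\,t+\cR_{L\epsilon}(t)\right). $$
In particular, for every law of $z$, $\Var_zN(t,x;z)$ is at most the square of the right-hand side.
\end{theorem}
\begin{proof}
With $\bar V=v_d(\bar\rho)$ and $\bar T=0$, equation~\eqref{eq:momentum} holds for $\tilde\tau=1/(Lp^\ast)$, $g=g_d$ and $\Xi=I/p^\ast$. From~\eqref{eq:virial} and~\eqref{eq:cone},
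$$ \frac{d}{dt}\int_\R\phi\cE_0\,dx\leq\varpi\int_\R\phi\cE_0\,dx, \qquad \varpi:=C\,\frac{I_{\max}+1/L}{p^\ast}. $$
By~\eqref{eq:Yrho}, $\int\phi\cE_0$ is comparable with the continuous function $\int\phi Y$. Hence~\eqref{eq:key} holds and Lemma~\ref{lem:planes} applies with $F=F_d$.
\end{proof}

\begin{remark}
Here only the control has to look ahead. The mean interaction $I$ may depend on the local density and on parameters varying in space and time. The Boltzmann-type model with the pointwise control of~\cite{TZ}, at a density-independent interaction frequency, also has moment equations of the form~\eqref{eq:moments}. In the notation of that paper, $p^\ast$ is then replaced by $p\gamma/(\nu+\gamma^2)$.
\end{remark}

\section{Hydrodynamic limit and threshold of the penetration rate}
\label{sect:limit}
The error in Theorem~\ref{theo:damping} does not vanish with $\epsilon$. To identify the limit of~\eqref{eq:FP} we need~\eqref{eq:key} with $\varpi=0$, hence we must absorb the whole right-hand side of~\eqref{eq:virial}.

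\subsection{Relative entropy}
Let $\bar V:=V_\infty(\bar\rho;z)\in[a,1-a]$ and let $\bar f=\bar\rho M$ be the equilibrium of density $\bar\rho$. We take for $\bar T$ the variance of the beta density $M$, namely $\bar T=\bar V(1-\bar V)/(\beta+1)$, which is comparable with $1/\beta$. With $\eta(f|\bar f):=f\log(f/\bar f)-f+\bar f$ we define
$$ H:=\frac{1}{\beta}\int_0^1\eta(f|\bar f)\,dv, \qquad Q:=\frac{1}{\beta}\int_0^1v\,\eta(f|\bar f)\,dv, \qquad \cJ:=\int_0^1D^2s^2f\,dv, $$
where
$$ s:=\frac{1}{\beta}\partial_v\log\frac{f}{M}=\frac{\partial_vf}{\beta f}+\frac{w}{D^2}, \qquad w(v):=v-\bar V+\frac{1-2v}{\beta}. $$
Notice that $0\leq Q\leq H$ and $\abs{w}\leq 1$. Setting $b:=U-\bar V$, the right-hand side of~\eqref{eq:FP.scaled} is $\partial_v(D^2sf-bf)$.

\begin{lemma}
\label{lem:entropy}
Let $f\geq 0$ be locally bounded in $(t,x)$, uniformly in $v$, and satisfy~\eqref{eq:weak} in an open set of the $(t,x)$-plane, for some measurable $U(t,x)$ obeying~\eqref{eq:Feller}. Then $\cJ$ and $\int_0^1D^{-2}f\,dv$ are locally integrable there and
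$$ \tau(\partial_tH+\partial_xQ)+\cJ\leq b\int_0^1sf\,dv. $$
\end{lemma}
\begin{proof}
For $\varphi=\log(v+\nu)$, $\nu>0$, we have $\frac{1}{\beta}D^2\varphi''+(U-v)\varphi'\geq\frac{a}{2(v+\nu)}-1$, while the moments on the left of~\eqref{eq:weak} stay locally bounded as $\nu\to 0^+$. Hence $\int_0^1v^{-1}f\,dv$ is locally integrable. The same argument applies at $v=1$.

Let $f_\nu$ be a mollification of $f$ in $(t,x)$ plus $\nu\bar f$, and let $m_\nu$ be the same mollification of $bf$. Then $\abs{m_\nu}\leq f_\nu$ and~\eqref{eq:weak} gives
$$ D^2s_\nu f_\nu-m_\nu=\tau\int_0^v(\partial_t+v'\partial_x)f_\nu\,dv', $$
a Lipschitz function of $v$ vanishing at $v=0,1$. In particular, $f_\nu$ is locally Lipschitz in $v\in(0,1)$. Since $\log(f_\nu/\bar f)$ grows at most logarithmically at $v=0,1$, we may integrate by parts without boundary terms:
$$ \tau(\partial_tH_\nu+\partial_xQ_\nu)+\int_0^1\xi_\nu^2\,dv=\int_0^1\xi_\nu\frac{m_\nu}{D\sqrt{f_\nu}}\,dv,
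	\qquad \xi_\nu:=\frac{2}{\beta}D\,\partial_v\sqrt{f_\nu}+\frac{w}{D}\sqrt{f_\nu}. $$
As $\nu\to 0^+$, $H_\nu$, $Q_\nu$ and $f_\nu/D^2$ converge in $L^1$, locally in $(t,x)$. Therefore $m_\nu/(D\sqrt{f_\nu})\to b\sqrt{f}/D$ in $L^2$, locally in $(t,x)$. The identity then bounds $\xi_\nu$ in the same space, so $\xi_\nu$ converges weakly to $Ds\sqrt{f}$. The claim follows by lower semicontinuity.
\end{proof}

In the next estimates it is essential that the constants do not depend on $\beta$ or on the size of $\rho$.

\begin{lemma}
\label{lem:ineq}
At almost every $(t,x)$,
\begin{gather}
	b\int_0^1sf\,dv\leq\Bigl(1-\frac{a}{4}\Bigr)\cJ+C\rho b^2, \label{eq:i} \\
	\rho\delta^2\lesssim\cJ, \label{eq:ii} \\
	H\lesssim S+\min\bigl\{\cJ,\sqrt{\rho\cJ}\bigr\}. \label{eq:iii}
\end{gather}
\end{lemma}
\begin{proof}
If $\rho=0$ then $H=\bar\rho/\beta\lesssim S$ and there is nothing else to prove. Otherwise, let $\ave{\cdot}$ be the average with respect to $f/\rho$ and $\iota:=\cJ/\rho=\ave{D^2s^2}$. Since $\iota$ and $\ave{D^{-2}}$ are finite, $\partial_vf$ is integrable and $f$ vanishes at $v=0,1$. Thus
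\begin{equation}
	\ave{s\psi}=\ave{w\psi/D^2}-\ave{\psi'}/\beta \qquad \text{for all } \psi\in C^1([0,1]).
	\label{eq:parts}
\end{equation}

\textit{Proof of~\eqref{eq:i}.} With $\psi=w$, Young's inequality gives $\ave{w^2/D^2}\leq\iota+1$. By~\eqref{eq:Feller}, both $w$ and $w-b$ are at most $-a/2$ at $v=0$ and at least $a/2$ at $v=1$. A quadratic polynomial equals its linear interpolant at $0,1$ minus $D^2$ times its leading coefficient. Hence
$$ w^2\geq\frac{a^2}{4}-D^2, \qquad w\Bigl(\Bigl(1-\frac{a}{4}\Bigr)w-b\Bigr)\geq-D^2. $$
The first inequality yields
\begin{equation}
	\ave{D^{-2}}\leq\frac{4}{a^2}(\iota+2).
	\label{eq:Hardy}
\end{equation}
The second one yields $b\ave{s}=\ave{bw/D^2}\leq(1-\frac{a}{4})\iota+2$, which suffices if $\abs{b}\geq a/4$. If $\abs{b}<a/4$, we use instead $b\ave{s}\leq\frac{\iota}{4}+b^2\ave{D^{-2}}\leq\frac{\iota}{2}+Cb^2$.

\textit{Proof of~\eqref{eq:ii}.} Taking $\psi=D^2$ and $\psi=D^2(v-V)$ in~\eqref{eq:parts}, we find
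\begin{equation}
	\abs{V-\bar V}\leq\sqrt{\iota}, \qquad \abs*{T-\ave{D^2}/\beta}\leq\sqrt{T\iota}.
	\label{eq:VT}
\end{equation}
As $\ave{D^2}=V(1-V)-T$, it follows that $\abs{T-\bar T}\leq\sqrt{T\iota}+\sqrt{\iota}/\beta$. Dividing by $\sqrt{T}+\sqrt{\bar T}$ we obtain $\delta^2\lesssim\iota$.

\textit{Proof of~\eqref{eq:iii}.} Let $\iota_\ast:=\min\{\iota,\sqrt{\iota}\}$ and split
$$ H=\frac{1}{\beta}\eta(\rho|\bar\rho)+\frac{\rho}{\beta}\mathcal{K}, \qquad \mathcal{K}:=\ave*{\log\frac{f}{\rho M}}. $$
In the variable $\theta$ defined by $v=\sin^2(\theta/2)$, we have $\partial_\theta=D\partial_v$ and the law $M$ has a density $e^{-\mathcal{V}}$ with $\mathcal{V}''\geq(\beta-1)/2$. By the Bakry-\'Emery criterion~\cite{BE}, the relative entropy is then at most $1/(\beta-1)$ times the relative Fisher information; see~\cite{FPTT} for this use of it. Thus $\mathcal{K}/\beta\leq 2\iota$. On the other hand, $M\geq D^{2\beta}$ and, by~\eqref{eq:Hardy},
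$$ \sup_vf/\rho\leq\beta\ave{\abs{s-w/D^2}}\lesssim\beta(1+\iota). $$
Jensen's inequality and~\eqref{eq:Hardy} give $\mathcal{K}/\beta\lesssim 1+\log(1+\iota)$. Altogether, $\mathcal{K}/\beta\lesssim\iota_\ast$.

It remains to show $\bar T\eta(\rho|\bar\rho)\lesssim S+\rho\iota_\ast$. Recall that $\eta(\rho|\bar\rho)\lesssim(\rho-\bar\rho)^2$. If $\rho\leq 4$, we use $\sqrt{\bar T}\abs{\rho-\bar\rho}\leq\sqrt{S}+\rho\delta$ and $\delta^2\lesssim\min\{\iota,1\}\leq\iota_\ast$. If $\rho>4$ and $T\geq\bar T/4$, then $S\geq\bar T\rho^2/16$.

Finally, let $\rho>4$ and $T<\bar T/4$. Then $\bar T\lesssim\iota$ by~\eqref{eq:ii}, and~\eqref{eq:Hardy},~\eqref{eq:VT} imply
$$ \bar T\lesssim\ave{D^{-2}}\ave{D^2}/\beta\lesssim(1+\iota)\sqrt{T\iota}. $$
Hence $\bar T/T\lesssim(\iota/\bar T)^3$, so that $\bar T+\bar T\log(\bar T/T)\lesssim\sqrt{\bar T\iota}\lesssim\iota_\ast$. Using $\log y\leq y$ with $y=\rho T/(\bar\rho\bar T)$, and $\rho^2T\leq 2S+2\bar T$, we conclude
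$$ \bar T\eta(\rho|\bar\rho)\leq\bar T\rho\log\frac{\rho}{\bar\rho}\leq\frac{\rho^2T}{\bar\rho}+\rho\bar T\log\frac{\bar T}{T}\lesssim S+\rho\iota_\ast, $$
as required.
\end{proof}

For solutions of~\eqref{eq:FP.scaled} we have $\abs{b}\lesssim\hat r+\abs{V-\bar V}/p^\ast$, uniformly in $z$. Therefore, if $p^\ast\geq C(1+\lambda)$, Lemma~\ref{lem:entropy} together with~\eqref{eq:i},~\eqref{eq:ii} gives
\begin{equation}
	\tau(\partial_tH+\partial_xQ)+c\cJ\leq C\rho\hat r^2.
	\label{eq:H}
\end{equation}

\subsection{Convergence above the threshold}
The source term in~\eqref{eq:H} is dissipated in~\eqref{eq:virial} and, owing to~\eqref{eq:ii}, the source term in~\eqref{eq:virial} is dissipated in~\eqref{eq:H}. This leads to our main result.

\begin{theorem}
\label{theo:limit}
Assume (A1), (A2). There exists $C=C(K,v_d)$ such that, if
$$ p^\ast\geq C(1+\lambda) \qquad\text{and}\qquad Lp^\ast\geq C, $$
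then for all $\epsilon>0$, $z>0$ every weak solution of~\eqref{eq:FP} with initial density $\rho_0$ satisfies
$$ \sup_{x\in\R}\abs{N(t,x;z)-\cN_z(t,x)}\leq C\,\cR_{L\epsilon}(t) \qquad \text{for all } t\geq 0. $$
In particular, as $\epsilon\to 0^+$, $\rho$ and $j$ converge in the sense of distributions to the entropy solution of~\eqref{eq:LWR} and to its flux.
\end{theorem}
\begin{proof}
We prove~\eqref{eq:key} with $F=F_z$ and $\varpi=0$. Set $\vartheta:=\tau+1/p^\ast$, which we may take as small as needed.

\textit{Step 1: momentum balance.} With $I(R,V):=P-(P+(1-P)^2)V$, equation~\eqref{eq:weak} gives
$$ L^{-1}(\Dt q+\partial_x\Pi)=\rho\bigl[I(R,V)+p^\ast(v_d(R)-V)\bigr], $$
and the bracket vanishes at $(\bar\rho,\bar V)$. The function $I$ is bounded, and it is of class $C^2$ for $R$ near $K$, uniformly in $z$. Hence
$$ I(R,V)-I(\bar\rho,\bar V)=k_1\min\{r,1\}-k_2(V-\bar V)+O(\hat r^2+\delta^2), $$
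with $\abs{k_1}\lesssim 1$ and $\frac{3}{4}\leq k_2\leq 1$. Thus~\eqref{eq:momentum} holds with
$$ \tilde\tau=\frac{1}{L(p^\ast+k_2)}\in[\tau,2\tau], \qquad g=\frac{p^\ast g_d+k_1\min\{r,1\}}{p^\ast+k_2},
	\qquad \abs{\Xi}\lesssim\frac{\hat r^2+\delta^2}{p^\ast}. $$
For $p^\ast$ large, $g$ satisfies~\eqref{eq:g} with uniform constants, which fixes $\alpha_0$. For $\vartheta$ small, Lemma~\ref{lem:virial} yields
\begin{equation}
	\partial_t\cE_0+\partial_x\cF_0+c\,(\cD+Y\rho\hat r^2)+\tau YS\leq C\vartheta Y\rho\delta^2.
	\label{eq:step1}
\end{equation}

\textit{Step 2: a weight for the entropy.} The logarithmic derivatives of $Y$ contain $\rho$, which is not uniformly bounded, so we weight the entropy with a truncation of $Z$. Fix $\zeta\in C^1_c(-1,1)$ with $0\leq\zeta\leq 1$ and $\zeta=1$ on $[-\frac12,\frac12]$. For $t\geq t_0$ let
$$ \mu:=\zeta\ast_x\hat r^2, \qquad \chi:=\min\bigl\{1,\ t-t_0,\ (2-32\mu)_+\bigr\}, \qquad \omega:=Z\chi^2. $$
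Clearly $\abs{\partial_x\mu}\lesssim 1$. By~\eqref{eq:kernel}, $\abs{\partial_tr}\leq\rho+R=2R-\partial_xr$, whence $\abs{\partial_t\hat r^2}\leq 8-2\partial_x\min\{r,1\}$. Convolving with $\zeta$ we get $\abs{\partial_t\mu}\lesssim 1$. So $\chi$ is uniformly Lipschitz.

If $r(t,x)\geq 1$, then $R(t,x-y)\geq e^{-y}R(t,x)$ implies $r\geq\frac12$ on $[x-\frac14,x]$. Hence $\mu(t,x)\geq\frac{1}{16}$ and $\chi(t,x)=0$. Consequently, on $\{\chi>0\}$ we have $\abs{r}\leq 1$, the functions $Y$, $Z$ are comparable and, by~\eqref{eq:kernel},
$$ \abs{\partial_t\omega}+\abs{\partial_x\omega}\lesssim Z\chi^2+Z\chi\one_{\{\chi<1\}}. $$
We multiply this by $H$ and use the first alternative in~\eqref{eq:iii} for the first term, the second alternative for the second term:
$$ \bigl(\abs{\partial_t\omega}+\abs{\partial_x\omega}\bigr)H\lesssim YS+\omega\cJ+Y\rho\one_{\{\chi<1\}}. $$
For $\tau$ small,~\eqref{eq:H} then gives
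\begin{equation}
	\tau\bigl(\partial_t(\omega H)+\partial_x(\omega Q)\bigr)+c\,\omega\cJ\leq C\bigl(Y\rho\hat r^2+\tau YS+\tau Y\rho\one_{\{\chi<1\}}\bigr).
	\label{eq:step2}
\end{equation}
Moreover, $Y\rho\delta^2\lesssim\omega\cJ+Y\rho\one_{\{\chi<1\}}$ by~\eqref{eq:ii} and $\delta^2\leq 2$.

We add $c_1$ times~\eqref{eq:step2} to~\eqref{eq:step1}, with $c_1$ so small that the terms $Y\rho\hat r^2$ and $\tau YS$ are absorbed. Then we take $\vartheta$ so small that $C\vartheta\omega\cJ$ is absorbed too. For $\cE:=\cE_0+c_1\tau\omega H$ and $\cF:=\cF_0+c_1\tau\omega Q$ we obtain
\begin{equation}
	\partial_t\cE+\partial_x\cF+c\cD\leq C\vartheta Y\rho\one_{\{\chi<1\}}\leq C\vartheta Y\rho\bigl(\one_{\{t<t_0+1\}}+32\mu\bigr).
	\label{eq:sum}
\end{equation}

\textit{Step 3: the truncated region.} We claim that, at each time,
\begin{equation}
	\int_\R\phi\mu Y\rho\,dx\lesssim\int_\R\phi\cD\,dx.
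	\label{eq:bad}
\end{equation}
Indeed, writing $Y\rho=\bar\rho Y+\partial_xY/\alpha$ and integrating by parts, we bound the left-hand side by
$$ C\int_\R\phi(y)\hat r^2(y)\int_{y-1}^{y+1}Y(x)\,dx\,dy. $$
Distinguishing $\abs{r}\leq 1$ from $\abs{r}>1$, we see that $Y\lesssim Z+\cD$ and $\abs{\partial_xZ}\lesssim Z+\cD$. By Gr\"onwall's inequality,
$$ \int_{y-1}^{y+1}Y\,dx\lesssim Z(y)+\int_{y-1}^{y+1}\cD\,dx. $$
Since $\hat r^2Z\leq\cD$, $\hat r\leq 1$ and $\phi$ varies by a bounded factor on unit intervals,~\eqref{eq:bad} follows.

\textit{Step 4: conclusion.} We have $Y\lesssim\cE$ and $\abs{\cF}\lesssim\cE+Z$. For $\vartheta$ small,~\eqref{eq:cone},~\eqref{eq:sum} and~\eqref{eq:bad} give
$$ \frac{d}{dt}\int_\R\phi\cE\,dx\leq C\one_{\{t<t_0+1\}}\int_\R\phi\cE\,dx \qquad \text{in } (t_0,t_1). $$
Thus $\int\phi Y(t_1)\lesssim\int\phi\cE(t)$ for a.e. $t\in(t_0,t_1)$. As $t\to t_0^+$, the entropy part of the last integral vanishes, because $H$ is bounded and $\chi\leq t-t_0$. The other part is controlled by~\eqref{eq:Yrho}. This proves~\eqref{eq:key} with $\varpi=0$, and Lemma~\ref{lem:planes} gives the estimate. The convergence of $\rho$ and $j$ follows by differentiation.
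\end{proof}

\subsection{Failure below the threshold}
The condition on $Lp^\ast$ cannot be dropped. When this product is small, a queue cannot spread upstream as fast as~\eqref{eq:LWR} requires. This is a quantitative form, for non-local interactions, of the obstruction pointed out in~\cite{KW}.

\begin{theorem}
\label{theo:failure}
Assume (A2) and let $\rho_1<\rho_2$ in $K$ be such that $m:=F_d(\rho_1)-F_d(\rho_2)>0$. Let $f_0$ be the equilibrium of density $\rho_1$ for $x<0$ and of density $\rho_2$ for $x>0$. There exist $c,C>0$, depending on $K$, $v_d$, $m$, such that if
$$ p^\ast\geq C(1+\lambda) \qquad\text{and}\qquad Lp^\ast\leq c, $$
then, for every $z>0$, all weak solutions of~\eqref{eq:FP} satisfy
$$ N(t,x;z)=\rho_1x-F_z(\rho_1)t+O(\epsilon) \qquad \text{uniformly for } t\geq 0,\ x\leq-mt/4. $$
On the contrary, $\cN_z(t,x)\geq\rho_1x-F_z(\rho_1)t+mt/2$ at $x=-mt/4$. Hence $N$ does not converge to $\cN_z$.
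\end{theorem}
\begin{proof}
Since $N_0(x)\geq\rho_2x$, the comparison principle gives $\cN_z\geq\rho_2x-F_z(\rho_2)t$. For $p^\ast\geq 8/m$ we have $F_z(\rho_1)-F_z(\rho_2)\geq 3m/4$ by~\eqref{eq:fluxes}, and the bound on $\cN_z$ follows.

Now take $\bar\rho=\rho_1$ and $n=N-\rho_1x+F_z(\rho_1)t$, so that $n$ and $H$ vanish initially for $x<0$. Let $\nu:=\tau^{-1/3}$, which is small when $c$ is small. For $k\geq 1$ set
$$ \psi(x):=\min\{e^{-x/2},ke^{\nu x}\}, \qquad \Phi(n):=\sqrt{1+n^2}-1, $$
$$ A(t):=\int_\R\psi\Phi(n)\,dx, \qquad B(t):=\int_\R\psi H\,dx. $$
We have $-\psi/2\leq\psi'\leq\nu\psi$. Let us check that
\begin{equation}
	\int_\R\psi\rho\,\Phi'(n)^2\,dx\lesssim A, \qquad \int_\R\psi\rho\hat r^2\,dx\lesssim A.
	\label{eq:AA}
\end{equation}
For the first bound, we integrate by parts in $\rho\Phi'(n)^2=\bar\rho\Phi'(n)^2+\partial_x\int_0^n(\Phi')^2$ and use $(\Phi')^2\leq 2\Phi$, $\abs{\Phi'}\leq 1$. For the second one, $\rho\hat r^2=R\hat r^2-\partial_x\int_0^r\min\{y^2,1\}\,dy$ reduces the matter to $\int\psi\Phi(r)\lesssim A$. This follows from
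$$ r(x)=\int_0^{+\infty}e^{-y}\bigl(n(x+y)-n(x)\bigr)\,dy $$
by Jensen's inequality, since $\Phi(n-n')\leq 2\Phi(n)+2\Phi(n')$ and $\psi(x)\leq e^{y/2}\psi(x+y)$.

The law $M$ is sub-Gaussian: $\int_0^1e^{y(v-\bar V)}M\,dv\leq e^{y^2/(8(\beta+1))}$ for all $y\in\R$, see~\cite{MA}. By the variational formula for the relative entropy, this implies $\rho(V-\bar V)^2\leq H$. From $\Dt n=-q$,~\eqref{eq:H},~\eqref{eq:AA} and $0\leq Q\leq H$ we deduce
$$ A'\leq\nu A+C\sqrt{AB}, \qquad B'\leq\nu B+C\nu^3A. $$
Thus $X:=A+\nu^{-2}B$ satisfies $X'\leq C\nu X$ for $t>0$.

The function $B$ has no upward jump at $t=0$. Indeed, on each half-line $x<0$, $x>0$ we may extend $f$ to negative times by the corresponding equilibrium, and apply Lemma~\ref{lem:entropy} across $t=0$. Since $X(0)$ is independent of $k$ and $\epsilon$, letting $k\to+\infty$ we obtain
$$ \int_\R e^{-x/2}\Phi(n(t,x))\,dx\leq X(0)e^{C\nu t}. $$
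We choose $c$ so that $C\nu\leq m/8$. Then $\int_{x-1}^{x+1}\Phi(n)\lesssim X(0)$ whenever $x\leq-mt/4$, and $\partial_xn\geq-1$ yields $\abs{n(t,x)}\lesssim 1+X(0)$ there. In the original variables, this bound is multiplied by $L\epsilon$.
\end{proof}

\subsection{Variance of the density waves}
Finally, we relate the uncertainty of the waves to the quantity $\varsigma_\infty^2(\rho):=\Var_zV_\infty(\rho;z)$, by which the scattering of the fundamental diagram is measured in~\cite{TZ}.

\begin{corollary}
\label{cor:variance}
Under the assumptions of Theorem~\ref{theo:limit}, for every law of $z$ on $(0,+\infty)$,
$$ \lim_{\epsilon\to 0^+}\Var_zN(t,x;z)=\Var_z\cN_z(t,x)\leq\frac{t^2}{(p^\ast)^2}. $$
If in addition $F_d''<0$ on $K$, then at every point with $t>0$ where $\rho_d:=\partial_x\cN_d(t,x)$ exists,
$$ \Var_z\cN_z(t,x)=t^2\rho_d^2\,\varsigma_\infty^2(\rho_d)+o\bigl((p^\ast)^{-2}\bigr) \qquad \text{as } p^\ast\to+\infty. $$
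\end{corollary}
\begin{proof}
The convergence in Theorem~\ref{theo:limit} is uniform in $z$, and $\abs{\cN_z-\cN_d}\leq t/p^\ast$ by~\eqref{eq:fluxes} and comparison. This gives the first claim.

If $F_d''<0$ then, by~\eqref{eq:fluxes}, the fluxes $F_z$ are uniformly concave for $p^\ast$ large. For such fluxes the Hopf-Lax formula reads
$$ \cN_F(t,x)=\max_{y\in\R}\min_{k\in K}\bigl\{N_0(y)+k(x-y)-tF(k)\bigr\}. $$
Let $k_z(y)$, $k_d(y)$ be the unique minimisers. They are continuous in $y$ and differ by $O(1/p^\ast)$. Let $y_z$, $y_d$ be maximisers, which may be taken within distance $Ct$ of $x$. Then
$$ -t(F_z-F_d)(k_z(y_d))\leq\cN_z-\cN_d\leq-t(F_z-F_d)(k_d(y_z)). $$
For every maximiser $y_d$, the inner minimum, as a function of $x$, touches $\cN_d(t,\cdot)$ from below with slope $k_d(y_d)$. Hence $k_d(y_d)=\rho_d$. As $p^\ast\to+\infty$, with $z$ varying arbitrarily, every limit point of $y_z$ is such a maximiser. Since $p^\ast(F_z-F_d)$ is uniformly Lipschitz, we obtain $\cN_z=\cN_d-t(F_z-F_d)(\rho_d)+o(1/p^\ast)$ uniformly in $z$. Taking variances concludes the proof.
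\end{proof}

\section{Conclusions}
\label{sect:conclusions}
Under assumptions (A1), (A2), we have carried the uncertainty damping of~\cite{TZ} from uniform traffic to density waves with shocks. In the look-ahead model, a strong control has two distinct effects. It reduces the uncertainty of the vehicle counts like $1/p^\ast$. Moreover, once $Lp^\ast$ is large, it guarantees that the waves actually follow the fundamental diagram, which is false in congested traffic when $Lp^\ast$ is small.

Some questions remain open. The two thresholds agree only up to constants, and the convergence of the density is weak. Vacuum, full jams and non-exponential kernels are not covered. For drivers reacting to the local density we have the estimate of Theorem~\ref{theo:damping}, but we have not identified an exact limit. Finally, as in~\cite{TZ}, the control is assigned at random in each interaction. A fixed subpopulation of equipped vehicles would lead to a system of conservation laws, to which the comparison of a single count does not apply.

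\end{document}
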